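# Isometric Mixing Is Universal under the Manifold Hypothesis: A Sharp Threshold at Twice the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) is often regularized by asking that the mixing function be isometric, conformal, or, as in Independent Mechanism Analysis (IMA), have orthogonal Jacobian columns. We determine when the strongest of these assumptions stops being restrictive. For $d$ sources and $m\ge 2d$ mixtures, every mixing function on a box is a uniform limit of real-analytic embeddings that are exactly isometric up to one global scale. For $m<2d$, such maps are nowhere dense. Earlier smooth approximation theorems for general $d$ needed $m$ of order $d^2$, and at $m=2d$ the isometry equations are overdetermined for all $d\ge4$. As a consequence, every spurious solution has zero IMA contrast after an arbitrarily small perturbation of the data manifold. We also prove a version for rectangular flat tori, which answers a question of Gromov in the case of such tori and Euclidean targets.

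## 1 Introduction

Nonlinear ICA asks whether independent latent sources can be recovered from nonlinear mixtures of them. In general they cannot (Hyvärinen and Pajunen, 1999). One remedy is to constrain the Jacobian of the mixing function. Local isometries lead to identifiable models (Horan et al., 2021), and so do conformal maps (Buchholz et al., 2022). IMA requires only orthogonal Jacobian columns (Gresele et al., 2021; see also Simon et al., 2026).

Ghosh et al. (2023) studied IMA under the *manifold hypothesis*, where $d$ sources generate $m>d$ mixtures. They showed that the IMA contrast excludes two standard spurious solutions when the true mixing is conformal. They also showed that random sums of functions of one source each are approximately IMA when $m\gg d$. Their analysis leaves two questions open. How many mixtures are needed before conformality ceases to restrict the mixing? And what remains of the guarantees when the data lie close to the manifold rather than on it?

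Geometry gives partial answers. The theorem of Nash (1954) and Kuiper (1955) yields isometric approximations whenever $m>d$, but these are only $C^1$. Smooth approximations rely on Nash's implicit function theorem, which needs more unknowns than the $d(d+1)/2$ isometry equations. For example, Gromov (2023, Thm. 1.I) approximates maps of flat $d$-tori by smooth isometries up to scale when $m\ge d(d+1)/2+d+1$. He remarks that $m=4$ appears to suffice for $d=2$, by results in Gromov (1986), and leaves open whether a comparable improvement holds in general. In machine learning, the smooth conformal decoders of Ross and Cresswell (2021) are compositions of Möbius maps and linear isometries, and so are far from universal.

We show that the exact threshold is $m=2d$. Like the random maps of Ghosh et al. (2023), our mixing functions are built from one function of one variable per source. These functions take values in a group of motions, and they are composed in a feedback loop rather than summed.

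**Structure and Main Contributions:**

- §2 recalls the model and the function classes.
- §3 states that smooth isometric mixing is universal if and only if $m\ge 2d$.
- §4 derives the consequences for spurious solutions and noisy data.
- §5 presents the construction, in which isometry is an algebraic identity.

## 2 Background

Throughout, $d\ge2$ and $B\subset\mathbb R^d$ is a compact box with nonempty interior. Observations are generated as
$$x=f(s),\qquad s\sim p(s)=\prod_{i=1}^d p_i(s_i),$$
where $f:B\to\mathbb R^m$ is an *embedding*: an injective $C^1$ map whose Jacobian $J_f$ has rank $d$. The global IMA contrast of Ghosh et al. (2023) is
$$C_{\rm IMA}(f,p)=\mathbb E_{s\sim p}\Big[\sum_{i=1}^d\log|\partial_if|-\tfrac12\log\det(J_f^\top J_f)\Big].$$

**Definition 1 (Scaled isometry).** A map $f$ is a *scaled isometry* with scale $L>0$ if $J_f^\top J_f=L^2I_d$ everywhere.

A scaled isometry is conformal and has zero IMA contrast. It is an exact local isometry in terms of the rescaled sources $Ls$, and rescaling is one of the ambiguities that ICA always tolerates.

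## 3 Universality under the Manifold Hypothesis

**Theorem 1.** *Let $m\ge2d$, let $g:B\to\mathbb R^m$ be continuous, and let $\varepsilon>0$.*

*(i) For every sufficiently large $L$, there is a real-analytic scaled isometry $f:B\to\mathbb R^m$ with scale $L$ and $\sup|f-g|<\varepsilon$.*

*(ii) If $g$ is an embedding, then $f$ can be chosen to be an embedding.*

For $m\ge 2d+1$, embeddings are dense by Whitney's theorem, so $f$ can be taken to be an embedding for every continuous $g$. The approximation is pointwise in $s$. It therefore preserves the assignment of latent values to observations, and not only the manifold.

**Theorem 2.** *Let $d\le m<2d$, and let $2r$ be the length of the shortest side of $B$. Every $C^3$ scaled isometry $f:B\to\mathbb R^m$ has scale $L\le \sup|f|/r$. Consequently, these maps are nowhere dense in $C(B,\mathbb R^m)$, and some embeddings are not uniform limits of them.*

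Theorem 2 follows from a classical argument of Tompkins (1939) and Otsuki (1953). It shows that Theorem 1 is sharp. The same number of mixtures also suffices for periodic sources.

**Theorem 3.** *Let $m\ge2d$. Every continuous map from a flat torus $\prod_i\mathbb R/\ell_i\mathbb Z$ to $\mathbb R^m$ is a uniform limit of smooth scaled isometries.*

No closed flat $d$-manifold immerses smoothly and isometrically in $\mathbb R^{2d-1}$ (Tompkins, 1939), so this is sharp as well. Gromov's theorem in quadratic dimension additionally covers oblique tori and curved targets, and it bounds the curvature. We make no such claims.

## 4 "Spurious solutions" close to the manifold

The exclusion results of Ghosh et al. (2023) compare models on exactly the same manifold. Theorem 1 shows that this exactness is essential.

**Corollary 1.** *Let $m\ge2d$ and $\varepsilon>0$. Let $(g,p)$ and $(g',p')$ be any two models as in §2 with the same distribution of observations. Then there are analytic embeddings $f,f'$, within $\varepsilon$ of $g,g'$, that are scaled isometries. In particular,*
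$$C_{\rm IMA}(f,p)=C_{\rm IMA}(f',p')=0,$$
*and the observations of the two new models can be coupled to differ by at most $2\varepsilon$.*

Here $(g,p)$ may be the ground truth and $(g',p')$ an arbitrarily entangled solution. Now suppose that $x=f(s)+\sigma z$, where $z$ is independent standard Gaussian noise.

**Corollary 2.** *Let $m\ge2d$, and fix $p$, $\sigma>0$ and $n$. Let $\Phi$ be a bounded measurable function of $n$ independent pairs $(s,x)$. Then the supremum of $\mathbb E_f\Phi$ over analytic embeddings that are scaled isometries equals its supremum over all embeddings.*

Taking $\Phi$ to be the error of an unmixing procedure shows that assuming isometric, conformal or IMA mixing does not improve its worst-case error, at any noise level or sample size. Taking $\Phi$ to be a test shows that no test of these assumptions has power above its level, even if the sources are observed.

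For $C^1$ maps, such statements already follow from the Nash–Kuiper theorem. The corollaries show that requiring analyticity does not help once $m\ge 2d$. They do not contradict exact identifiability, or its extension to nearly isometric maps (Buchholz and Schölkopf, 2024), because here the manifold itself moves.

## 5 Constructing isometric mixing functions

### 5.1 Feedback loops

We add $d$ *clock* coordinates, with basis $\tau_1,\dots,\tau_d$, to the observation space $\mathbb R^m$, with basis $e_1,\dots,e_m$. Write
$$P=\mathbb R^d\oplus\mathbb R^m,\qquad \nu_i=e_{d+i},\qquad P_i=\operatorname{span}(\tau_i,e_i,\nu_i).$$
This is where $m\ge2d$ is used. We also add a *hidden* space $\mathbb R^N$, and equip $P\oplus\mathbb R^N$ with the bilinear form $\langle\cdot,\cdot\rangle$ whose quadratic form is
$$-|u|^2+|x|^2+|w|^2,\qquad (u,x,w)\in\mathbb R^d\oplus\mathbb R^m\oplus\mathbb R^N.$$
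A *motion* is an affine map whose linear part preserves this form. We treat motions as matrices in homogeneous coordinates, and write $\mathsf t_z$ for translation by $z$.

A motion $T$ is *well posed* if $1$ is not an eigenvalue of the hidden-to-hidden block of its linear part. In that case, for each $z\in P$ the equation
$$T(z,w)=(z',w)$$
has a unique solution $(z',w)$. The map $[T]:z\mapsto z'$ is a motion of $P$, because the hidden terms cancel on the two sides of the quadratic form. This is the classical feedback rule for lossless systems (cf. Redheffer, 1960).

**Definition 2 (Loop).** An $i$-th *module* is a smooth path $M_i(t)$ of motions of $P_i\oplus\mathbb R^N$, extended by the identity on the other coordinates. Its *generator* is the affine vector field $M_i^{-1}M_i'$. A *loop* is a family of well-posed motions
$$T(s)=U\,M_1(s_1)\cdots M_d(s_d),$$
where $U$ is a fixed motion of $\mathbb R^m\oplus\mathbb R^N$. Its *output* is $F(s)=(u(s),x(s))=[T(s)](0)$. Its *frame* $\Omega(s)$ is the linear part of $[T(s)]$.

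Let $w(s)$ be the hidden solution for $z=0$, and let $q_i(s)$ be the hidden component of $M_{i+1}\cdots M_d(0,w(s))$. The quantities $F,\Omega,q_i$ are smooth functions of the *values* of the modules, and well-posedness is an open condition on these values.

For $n\in P_i$ and an affine function $\omega$ on $\mathbb R^N$, define the infinitesimal motion
$$X(n,\omega)(z,w)=\big(\omega(w)\,n,\ -\langle n,z\rangle\nabla\omega\big).$$
It is bilinear in $(n,\omega)$, and is a translation field when $\omega$ is constant. The letter $\rho$ always denotes a *linear* infinitesimal motion of $P_i$. A module is *null* if its generator has the form
$$X\big(|b(t)|\tau_i+b(t),\,H(t)\big)+\rho(t),\qquad 0\neq b(t)\in\operatorname{span}(e_i,\nu_i),\tag{1}$$
with $H(t)$ an affine function on $\mathbb R^N$.

**Proposition 1.**

*(i) If the $i$-th generator at $s_i$ equals $\sum_lX(n_l,\omega_l)+\rho$, then $\partial_iF=\Omega\sum_l\omega_l(q_i)\,n_l$.*

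*(ii) If all modules are null, then $J_x^\top J_x=J_u^\top J_u$. If also $H_i(q_i)\ne0$ for all $i$, then $J_u$ is invertible.*

Thus $x\circ(u/L)^{-1}$ is a scaled isometry wherever it is defined. The hidden dimension $N$ can be arbitrarily large at no cost in $m$.

### 5.2 Expressivity of loops

Without the constraint (1), loops can approximate anything.

**Proposition 2.** *Let $Q$ be a compact box, $g_0:\mathbb R^d\to\mathbb R^m$ a trigonometric polynomial, and $\Omega_0:Q\to SO(m)$ continuous. There is a loop on $Q$ with output $(0,g_0)$, whose modules lie in the group $SE(N)$ of hidden rigid motions, and whose frame on $\mathbb R^m$ is arbitrarily close to $\Omega_0$.*

To prove Theorem 1, we replace these modules by nearby null modules that oscillate rapidly. This is a problem in one variable at a time, so the overdetermined isometry equations never have to be solved directly. A further corrugation keeps the map injective.

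The ingredients have several precedents. Vectorial Ribaucour transformations also build submanifolds from one-variable data and a matrix inverse (Liu and Mañas, 1998; Dajczer et al., 2007). Proposition 2 is in the spirit of Kempe's (1876) linkages and Barrington's (1989) branching programs. Generating Lie brackets by fast oscillations is standard in control theory (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991). Corrugations go back to Nash and Kuiper.

## 6 Conclusion

Smooth isometric mixing is nowhere dense with fewer than $2d$ mixtures and universal from $2d$ mixtures on. In the second regime, the conformal models used in IMA theory lose no expressivity. For the same reason, uniform guarantees for noisy data need quantitative assumptions, such as bounds on derivatives. Our scale $L$ depends on the accuracy $\varepsilon$. We do not settle whether it can be kept fixed, or whether general conformal maps are universal with fewer mixtures.

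## References

- Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38.
- Buchholz, S., Besserve, M., Schölkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.
- Buchholz, S., Schölkopf, B. (2024). Robustness of nonlinear representation learning. *ICML*; arXiv:2503.15355.
- Dajczer, M., Florit, L., Tojeiro, R. (2007). The vectorial Ribaucour transformation for submanifolds and applications. arXiv:math/0508217.
- Ghosh, S., Gresele, L., von Kügelgen, J., Besserve, M., Schölkopf, B. (2023). Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438.
- Gresele, L., von Kügelgen, J., Stimper, V., Schölkopf, B., Besserve, M. (2021). Independent mechanism analysis, a new concept? arXiv:2106.05200.
- Gromov, M. (1986). *Partial Differential Relations*. Springer.
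- Gromov, M. (2023). Isometric immersions with controlled curvatures. arXiv:2212.06122.
- Horan, D., Richardson, E., Weiss, Y. (2021). When is unsupervised disentanglement possible? *NeurIPS*.
- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Kempe, A. B. (1876). On a general method of describing plane curves of the nth degree by linkwork. *Proc. London Math. Soc.* 7.
- Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12.
- Kuiper, N. H. (1955). On $C^1$-isometric imbeddings. *Indag. Math.* 17.
- Kurzweil, J., Jarník, J. (1987). Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* 38.
- Liu, Q. P., Mañas, M. (1998). Vectorial Ribaucour transformations for the Lamé equations. arXiv:solv-int/9710014.
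- Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- Otsuki, T. (1953). On the existence of solutions of a system of quadratic equations and its geometrical application. *Proc. Japan Acad.* 29.
- Redheffer, R. M. (1960). On a certain linear fractional transformation. *J. Math. and Phys.* 39.
- Ross, B. L., Cresswell, J. C. (2021). Tractable density estimation on learned manifolds with conformal embedding flows. arXiv:2106.05275.
- Simon, M. C., Frossard, P., De Vleeschouwer, C. (2026). Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385.
- Sussmann, H. J., Liu, W. (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *IEEE CDC*.
- Tompkins, C. (1939). Isometric embedding of flat manifolds in Euclidean space. *Duke Math. J.* 5.

# APPENDIX

## Overview

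- Appendix A proves the propositions of §5 and three lemmas.
- Appendix B proves Theorem 1.
- Appendix C proves Theorems 2 and 3 and the corollaries.

All limits and error terms are uniform on the compact sets involved. "Mean" refers to the average over a $2\pi$-periodic phase $\theta$.

## A Proofs of the results in §5

### A.1 Proof of Proposition 1

(i) The point $M_{i+1}\cdots M_d(0,w)$ has no $P_i$-component. The $i$-th generator therefore takes the value $(n,0)$ there, where $n=\sum_l\omega_l(q_i)n_l\in P_i$. The linear parts of $M_{i+1},\dots,M_d$ fix $n$.

Let $\bar T$ be the linear part of $T$. Differentiating $T(0,w)=(F,w)$ gives
$$\bar T(n,\partial_iw)=(\partial_iF,\partial_iw).$$
By the definition of $\Omega$, this says $\partial_iF=\Omega n$.

(ii) The vectors $n_i=|b_i|\tau_i+b_i$ are linearly independent and satisfy $\langle n_i,n_j\rangle=0$ for all $i,j$, including $i=j$. By (i), $\partial_iF=H_i(q_i)\Omega n_i$. Hence $\langle\partial_iF,\partial_jF\rangle=0$, which is the stated identity. If every $H_i(q_i)\neq0$, then $J_F$ is injective. Since $J_x$ and $J_u$ have the same kernel, that kernel is trivial. ∎

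### A.2 Proof of Proposition 2

Let $\mathcal G$ be the group of maps $Q\to SE(m)$ generated by the smooth maps that depend on a single coordinate.

**Translations.** Let $R_\phi$ be the rotation by $\phi$ in a plane containing $e_j$. If $\phi(s)$ is affine, then $R_{\phi(s)}\in\mathcal G$. Moreover,
$$(R_\phi\,\mathsf t_{ce_j}R_{-\phi})(R_{-\phi}\,\mathsf t_{ce_j}R_{\phi})=\mathsf t_{2c\cos\phi\; e_j}.$$
Hence $\mathsf t_{g_0(s)}\in\mathcal G$.

**Rotations.** Let $\mathcal R$ be the uniform closure of the $SO(m)$-valued elements of $\mathcal G$. Let $\mathcal A$ be the set of $\phi\in C(Q)$ such that $e^{\phi Z}\in\mathcal R$ for all $Z\in\mathfrak{so}(m)$. This is a closed linear space containing the constants and the coordinates.

If $\phi,\psi\in\mathcal A$, the commutator formula gives $e^{\phi\psi[Z,Z']}\in\mathcal R$. Brackets span $\mathfrak{so}(m)$ since $m\ge3$, so the Lie product formula gives $\phi\psi\in\mathcal A$. By Stone–Weierstrass, $\mathcal A=C(Q)$.

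The product formula now gives $e^{Z(s)}\in\mathcal R$ for every continuous $Z:Q\to\mathfrak{so}(m)$. These maps generate the connected group $C(Q,SO(m))$. Thus $\Omega_0\in\mathcal R$.

**Assembling the loop.** We have obtained a product $T_r(s_{i_r})\cdots T_1(s_{i_1})$ with translation part $g_0$ and linear part close to $\Omega_0$. Take $\mathbb R^N=(\mathbb R^m)^r$. Let $M_i(s_i)$ act on the $k$-th copy by $T_k(s_i)$ if $i_k=i$, and trivially otherwise. Let $U$ be the cyclic shift, so that
$$T(s)(x,w_1,\dots,w_r)=(T_rw_r,\ x,\ T_1w_1,\ \dots,\ T_{r-1}w_{r-1}).$$
The hidden block is nilpotent, so $T(s)$ is well posed. On $\mathbb R^m$ we get $[T(s)]=T_r\cdots T_1$. ∎

### A.3 Three lemmas

**Lemma 1 (Averaging).** *Let $M'=M\xi$ and $\tilde M'=\tilde M\tilde\xi$ on a compact interval, with the same invertible value at $t_0$ and with $|\xi|,|\tilde\xi|\le C$. Then*
$$|\tilde M-M|\le C'\sup_t\Big|\int_{t_0}^t(\tilde\xi-\xi)\Big|,$$
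*where $C'$ depends only on $C$, the interval and the initial value. Moreover, if $Z(t,\theta)$ is smooth with mean zero, then $\int_{t_0}^tZ(t',\mu t')\,dt'=O(1/\mu)$.*

*Proof.* We have $(\tilde MM^{-1})'=\tilde M(\tilde\xi-\xi)M^{-1}$. By Grönwall's inequality, $\tilde M$, $M^{\pm1}$ and their derivatives are bounded. Integration by parts gives the first claim. For the second, integrate by parts using a periodic $\theta$-primitive of $Z$. ∎

**Lemma 2 (Hidden motion from oscillation).** *Fix $i$ and write $\nu=\nu_i$. Let $\eta(t)\in\mathfrak{se}(N)$ be smooth. There is a smooth $K(t,\theta)=X(\nu,k(t,\theta))$, periodic in $\theta$ and depending only on $\eta$, with the following property. If a module $M$ has generator $\zeta+\eta$, then there are modules $\hat M$ with generator $\zeta+a^{-1}K_\theta(t,t/a^2)$ such that*
$$\hat M(t)=M(t)\,e^{aK(t,t/a^2)}+O(a^2)\qquad(a\to0).$$

*Proof.* Direct multiplication shows that $[X(\nu,\alpha),X(\nu,\beta)]$ is the hidden vector field $\alpha\nabla\beta-\beta\nabla\alpha$. The pairs $(\alpha,\beta)=(1,w_j)$ and $(w_j,w_{j'})$ with $j<j'$ therefore give a basis of $\mathfrak{se}(N)$. Enumerate them as $(\alpha_l,\beta_l)$, and put
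$$k=\sum_l\big(c_l(t)\,\alpha_l\cos(2l-1)\theta+\beta_l\sin(2l-1)\theta\big).$$
The mean of $\frac12[K,K_\theta]$ is $\sum_l\frac{2l-1}{2}c_l\,[X(\nu,\alpha_l),X(\nu,\beta_l)]$. Choose the $c_l$ so that this equals $\eta$.

Set $G=\hat Me^{-aK}$, and choose the initial value of $\hat M$ so that $G(t_0)=M(t_0)$. Expanding in $a$, with $\theta=t/a^2$, gives
$$\begin{aligned}G^{-1}G'&=e^{aK}(\zeta+a^{-1}K_\theta)e^{-aK}-(e^{aK})'e^{-aK}\\&=\zeta+\tfrac12[K,K_\theta]+a\Big([K,\zeta]-K_t+\tfrac13[K,[K,K_\theta]]\Big)+O(a^2).\end{aligned}$$
All frequencies in $K$ are odd. The coefficient of $a$ thus changes sign under $\theta\mapsto\theta+\pi$, and so has mean zero. Lemma 1 with $\mu=a^{-2}$ gives $G=M+O(a^2)$. ∎

**Lemma 3 (Injectivity).** *Let $Q$ be a compact box, and let $h:Q\to\mathbb R^d$ be $C^1$ with $\det J_h\ne0$ and $|h-\mathrm{id}|<\delta$. Let $Q'$ be the set of points at distance more than $4\delta$ from $\partial Q$. Then $h$ is injective on $Q'$, and each $y\in Q'$ has a preimage within $\delta$ of $y$.*

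*Proof.* Suppose $h(y)=h(y')$ with $y,y'\in Q'$. Let $D$ be the open ball of radius $2\delta$ about this value. The set $h^{-1}(\bar D)$ is compact and lies in the interior of $Q$. Hence $h^{-1}(D)\to D$ is a covering, and it is injective on each component. The segment $[y,y']$ lies within $\delta$ of $h(y)$, so it lies in $h^{-1}(D)$. Therefore $y=y'$.

For the last claim, apply Brouwer's theorem to $s\mapsto y+s-h(s)$ on the closed $\delta$-ball about $y$. ∎

## B Proof of Theorem 1

### B.1 Part (i)

Approximate $g$ on $B$ by a trigonometric polynomial $g_0$. Let $Q$ be a box containing $B$ in its interior, and take the loop of Proposition 2.

Apply Lemma 2 with $\zeta=0$ to each module. This gives modules $M_i$ with generators $X(\nu_i,\omega_i(t))$ and an output $(0,x_0)$ with $x_0$ close to $g_0$.

Fix any $L>2\max_i\sup|\omega_i(q_i)|$. Replace the $i$-th generator by
$$X\big(\tau_i+\cos\theta\,\nu_i+\sin\theta\,e_i,\ \ L+2\cos\theta\,\omega_i(t)\big),\qquad\theta=\mu t.\tag{2}$$
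This has the form (1), and its mean is $X(\tau_i,L)+X(\nu_i,\omega_i)$. Clock translations commute with $U$ and with all the $M_j$. By Lemma 1, with matching initial values, the new modules converge to $\mathsf t_{Lt\tau_i}M_i(t)$ as $\mu\to\infty$. Hence
$$(u,x)\to(Ls,x_0),$$
and $H_i(q_i)>0$ for large $\mu$.

**Conclusion of the argument.** Fix a large $\mu$. In (1), replace $b_i,H_i,\rho_i$ by uniformly close polynomials in $t$. The modules remain null and become analytic, since $b_i\neq0$. They change arbitrarily little in $C^1$, and so does $F$.

By Proposition 1, $J_u$ is invertible. By Lemma 3, $h=u/L$ has an analytic inverse on a neighborhood of $B$, and this inverse is close to the identity. The map $f=x\circ h^{-1}$ is analytic and close to $g$. By Proposition 1, $J_f^\top J_f=L^2I_d$. ∎

### B.2 Part (ii): preparation

We use finitely many nested boxes $Q$, each containing $B$ in its interior. Until B.4, no module acts on the clocks, so we regard $\Omega$ as an orthogonal $m\times m$ matrix. Define
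$$A_{jk}=\langle\Omega e_j,\partial_kx\rangle\quad(1\le j,k\le d),\qquad\Delta_k=\det(A_{jl})_{j,l\ge k},\qquad \Delta_{d+1}=1.$$

**Definition 3.** A loop is *at stage $i$* if $x$ is an embedding and:

(a) for $k<i$, the $k$-th generator is $X(e_k,v_k)+X(\nu_k,\omega_k)+\rho_k$, where $v_k(t)$ is a positive number;

(b) for $k\ge i$, the module $M_k$ lies in $SE(N)$, and $\Delta_k>0$.

By Proposition 1, condition (a) makes the $k$-th column of $A$ equal to $v_ke_k$. So $A$ is invertible at every stage.

**Reaching stage 1.** Approximate $g$ in $C^1$ by a trigonometric polynomial $g_0$. It is an embedding on a box $Q$ slightly larger than $B$. Since $Q$ is contractible, the Gram–Schmidt frame of $J_{g_0}$ extends to a continuous $\Omega_0:Q\to SO(m)$. For this frame, $A$ is triangular with positive diagonal. Proposition 2 therefore gives a loop at stage 1.

**An embedding criterion.** Suppose that $x$ is an embedding and $A$ is invertible. Let $W=\operatorname{span}(e_{d+1},\dots,e_m)$. The map $(s,y)\mapsto x(s)+\Omega(s)y$ is a diffeomorphism near $Q\times\{0\}\subset\mathbb R^d\times W$. Let $\pi$ be the first component of its inverse. Then
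$$J_\pi(x(s))\,\Omega z=A^{-1}z_{1:d},\qquad J_\pi(x(s)+\Omega y)\,\Omega W=0\tag{3}$$
for all $z\in\mathbb R^m$ and small $y\in W$.

If $\tilde x$ is uniformly close enough to $x$ and $\det J_{\pi\circ\tilde x}>0$, then Lemma 3 shows that $\tilde x$ is an embedding on a prescribed slightly smaller box.

### B.3 From stage $i$ to stage $i+1$

**Lemma 4.** *A loop at stage $i\le d$ can be replaced by a loop at stage $i+1$ on a slightly smaller box, with an arbitrarily small uniform change in $x$.*

*Proof.* Write $t=s_i$, $e=e_i$, $\nu=\nu_i$, $M=M_i$ and $\eta=M^{-1}M'$. Fix $K=X(\nu,k)$ from Lemma 2. Below, $C$ denotes constants depending only on the given loop. We choose $\delta,V,\lambda,a$ in this order.

**Step 1: increasing the speed.** Put $\gamma=(A^{-1})_{ii}=\Delta_{i+1}/\Delta_i>0$. Choose $\delta>0$ with $\delta\sup\gamma<1/2$.

For any $V>0$, there is a smooth periodic curve $c_0$ in the $(e,\nu)$-plane with
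$$|c_0'|\ge V,\qquad\langle c_0',e\rangle\ge-\delta.$$
Indeed, take $c_0'=(\chi-\delta)e+V'\sin\theta\,\nu$. Here $\chi\ge0$ has mean $\delta$ and exceeds $V+\delta$ at $\theta=0$ and $\theta=\pi$, and $V'$ is large.

Let $c(t)=c_0(\lambda t)/\lambda$ and $v=|c'|\ge V$. Let $R(t)$ be the rotation of the plane taking $e$ to $c'/v$. Replace $M$ by $\tilde M=M\,\mathsf t_{c}R$. Its generator is
$$\zeta+\eta,\qquad\zeta=X(e,v)+\rho.$$
The motion $\mathsf t_cR$ commutes with $M_i,\dots,M_d$, so
$$\tilde x=x+\Omega c,\qquad\tilde\Omega=\Omega R.$$
As $\lambda\to\infty$, we have $\tilde x\to x$ and $\partial_j\tilde x\to\partial_jx$ for $j\ne i$, while $\partial_t\tilde x=\partial_tx+\Omega c'+o(1)$. By (3),
$$\det J_{\pi\circ\tilde x}=1+\gamma\langle c',e\rangle+o(1)>0.$$
Thus $\tilde x$ is an embedding on a slightly smaller box.

We next estimate the new matrix $\tilde A$ for large $\lambda$:

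- Its columns of index $j<i$ are still $v_je_j$.
- Its $i$-th column is $ve_i$ plus a vector bounded by $C$.
- Its later columns are bounded by $C$.
- Its block $\tilde A_{>i,>i}$ converges to the invertible block $A_{>i,>i}$.

The Schur complement $\tilde\Delta_i/\tilde\Delta_{i+1}$ therefore differs from $v$ by at most $C$. For large $V$, its reciprocal $\tilde\gamma$ is positive, and $\tilde A$ is invertible. The $i$-th row of $\tilde A^{-1}$ is
$$\tilde\gamma\,\big(0,\dots,0,\,1,\,-\tilde A_{i,>i}\tilde A_{>i,>i}^{-1}\big),\quad\text{which has norm at most }C\tilde\gamma.\tag{4}$$
Let $\tilde\pi$ be the map in (3) for this new loop.

**Step 2: removing $\eta$.** Apply Lemma 2 to $\tilde M$. The resulting module $\hat M$ has a generator of the form (a), with $\omega_i=a^{-1}k_\theta$. Proposition 1, applied to the path $a\mapsto\tilde Me^{aK}$, gives
$$\hat x=\tilde x+a\,k(\tilde q_i)\,\tilde\Omega\nu+O(a^2),\qquad\hat\Omega=\tilde\Omega+a\dot\Omega+O(a^2),$$
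where $\dot\Omega$ is the derivative of the frame along that path.

Both $\dot\Omega$ and $k_\theta(\tilde q_i)$ are bounded by $C$, independently of $V$ and $\lambda$. Indeed, $K$ was fixed beforehand. Also, for large $\lambda$ the values of $\tilde M$ lie in the compact set of products $M(t)\mathsf t_cR$ with $|c|\le1$, all of which give well-posed motions.

By the second identity in (3), $J_{\tilde\pi}(\hat x)\tilde\Omega\nu=O(a^2)$. Hence
$$J_{\tilde\pi}(\hat x)\hat\Omega\nu=a\,J_{\tilde\pi}(\tilde x)\dot\Omega\nu+O(a^2).$$
Proposition 1 also gives $\partial_t\hat x=\hat\Omega\big(ve+a^{-1}k_\theta(\hat q_i)\nu\big)$. Therefore
$$\partial_t(\tilde\pi\circ\hat x)=J_{\tilde\pi}(\tilde x)\big(v\,\tilde\Omega e+k_\theta(\tilde q_i)\,\dot\Omega\nu\big)+O(a).$$
This vector stays bounded as $a\to0$. By (3) and (4), its $i$-th entry is at least $\tilde\gamma(V-C)+O(a)$.

For $j\ne i$, we have $\partial_j(\tilde\pi\circ\hat x)\to e_j$, because $\partial_jx$ depends on the $i$-th module only through its value. Choosing $V>C$ and then $a$ small makes $\det J_{\tilde\pi\circ\hat x}$ positive. So $\hat x$ is an embedding on a slightly smaller box.

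Finally, the block $A_{>i,>i}$ has changed arbitrarily little. Thus $\Delta_j>0$ persists for $j>i$. ∎

### B.4 From stage $d+1$ to an isometry

After $d$ applications of Lemma 4, we have a loop with embedded output $x_0$ close to $g$, frame $\Omega$, and $A=\operatorname{diag}(v_1,\dots,v_d)$. Let $\pi$ be its map from (3). Put
$$b_i=v_ie_i+\Lambda_i\cos\theta\,\nu_i,\qquad H_i=1+\frac{2\cos\theta}{\Lambda_i}\,\omega_i,$$
where $\Lambda_i(t)>0$ is chosen so that $|b_i|$ has mean $L$. For large $L$, the implicit function theorem makes $\Lambda_i$ smooth, and $\Lambda_i\to\infty$ as $L\to\infty$. Fix any $L$ large enough that $\Lambda_i\ge4|\omega_i(q_i)|$ everywhere.

Replace the $i$-th generator by $X(|b_i|\tau_i+b_i,H_i)+\rho_i$, with $\theta=\mu t$. The function $|b_i|\cos\theta$ has mean zero, so this generator has mean
$$X(\tau_i,L)+X(e_i,v_i)+X(\nu_i,\omega_i)+\rho_i.$$
As in B.1, $(u,x)\to(Ls,x_0)$ as $\mu\to\infty$. The frame tends to $I_d\oplus\Omega$, and $H_i(q_i)$ lies within $o(1)$ of $[\frac12,\frac32]$. Proposition 1 and (3) give
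$$\partial_ix=H_i(q_i)\,\Omega b_i+o(1),\qquad\partial_i(\pi\circ x)=H_i(q_i)\,e_i+o(1).$$
Hence $x$ is an embedding on a slightly smaller box. This property is open in $C^1$, so the concluding argument of B.1 produces an analytic scaled isometry that is an embedding. ∎

## C Remaining proofs

### C.1 Proof of Theorem 2

Since $J_f^\top J_f$ is constant, $\langle\partial_{ij}f,\partial_kf\rangle=0$. So at each point, $S=D^2f$ takes values in the normal space, of dimension $m-d<d$. Differentiating once more shows that $\langle\partial_{ij}f,\partial_{kl}f\rangle$ is symmetric in all its indices. Hence
$$\langle S(y,y),S(z,z)\rangle=|S(y,z)|^2.$$
Fewer than $d$ quadratic forms on $\mathbb C^d$ have a common nonzero root $y+\sqrt{-1}\,z$. For such a root of $S$, we have $S(y,y)=S(z,z)$ and $S(y,z)=0$. The identity then forces $S(y,y)=S(z,z)=0$. Thus at every point there is a real unit vector $y$ with $D^2f(y,y)=0$.

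Suppose $Lr>\sup|f|$, and choose $\beta$ with $\sup|f|^2/r^2<\beta<L^2$. Let $s_0$ be the center of $B$. The function $|f(s)|^2-\beta|s-s_0|^2$ is negative on $\partial B$ and nonnegative at $s_0$, so it has an interior maximum. Its second derivative there along $y$ equals $2L^2-2\beta>0$, a contradiction.

It follows that every uniform limit $g$ of such maps is Lipschitz with constant at most $\sup|g|/r$. Every ball in $C(B,\mathbb R^m)$ contains non-Lipschitz maps, so these limits form a nowhere dense set. Precomposing an embedding with a steep reparametrization of one coordinate gives an embedding that violates the bound. ∎

### C.2 Proof of Theorem 3

Approximate the given map by a periodic trigonometric polynomial $g_0$. Using only the translation step of A.2 and the assembly that follows it, we realize $g_0$ by a loop with $\ell_i$-periodic modules in $SE(N)$. Fix a closed ball $D$ containing all values of all $q_i$ in its interior.

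Fix $i$ and drop it from the notation. Call a generator *admissible* if it has the form (1) with $H>0$ on $D$.

**Claim.** *For all large $L$, there is a module $\tilde M$ with a smooth, $\ell$-periodic, admissible generator such that*
$$\tilde M(t+\ell)=\mathsf t_{L\ell\tau}\tilde M(t),\qquad\tilde M(t)=\mathsf t_{\phi(t)\tau}M(t)E(t).$$
*Here $E$ is as close to the identity, and $\phi(t)/L$ as close to $t$, as prescribed in advance.*

The claim implies the theorem. The new loop is well posed and has $q_i\in D$. Its output $x$ is periodic and close to $g_0$. By Proposition 1, $h=u/L$ induces a local diffeomorphism of the torus close to the identity. This is a covering of degree one, hence a diffeomorphism. Then $x\circ h^{-1}$ is the required map.

*Proof of the claim.* Let $\Gamma$ be the group of motions of $P_i\oplus\mathbb R^N$. Its Lie algebra is $\mathfrak{se}(N)\oplus\mathfrak m$ as a vector space, where $\mathfrak m$ is spanned by the fields $X(n,\omega)$ and $\rho$.

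Write $\tau$ as a sum of three linearly independent vectors of the form $|b|\tau+b$. Expanding in this basis shows that, for $c>0$, every element of $\mathfrak m$ near $X(\tau,c)$ is a sum of three admissible generators. In particular, admissible generators span $\mathfrak m$. By the bracket formula in Lemma 2, they generate the whole Lie algebra.

Krener's theorem (1974) says that, for such a generating family, there are members $\xi_1,\dots,\xi_r$ and arbitrarily small times $t_j^*>0$ at which
$$\Psi(t_1,\dots,t_r)=e^{t_1\xi_1}\cdots e^{t_r\xi_r}$$
is a local diffeomorphism into $\Gamma$. The $\xi_j$ can be taken from a fixed finite generating set.

Fix a small $c>0$, and then take $E_0=\Psi(t^*)$ very close to the identity. By the inverse function theorem,
$$\mathsf t_{c\tau}E_0^{-1}=E_1e^{\xi},$$
with $E_1\in SE(N)$ near the identity and $\xi\in\mathfrak m$ near $X(\tau,c)$. Starting from $M(0)$, concatenate three admissible paths.

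1. Take a smooth path $M^*$ in $SE(N)$, close to $M$ on $[0,\ell]$, from $M(0)$ to $M(0)E_1$. Approximate $\mathsf t_{(L-c/\ell)t\tau}M^*(t)$ using Lemma 2 and (2), as in B.1. For a given accuracy, this is admissible for all large $L$.
2. Approximate the flow of $\xi$ for unit time by the Lie product formula, using its three admissible summands.
3. Follow $\xi_1,\dots,\xi_r$ for times $t_1,\dots,t_r$ in a fixed small ball about $t^*$.

If the first two approximations were exact, the endpoint would be
$$\mathsf t_{L\ell\tau}M(0)\,E_0^{-1}\Psi(t_1,\dots,t_r).$$

Reparametrize the concatenation to last for time $\ell$, with the last two parts occupying a small fraction of it. Admissibility is preserved under positive rescaling. The admissible triples $(b,H,\rho)$ form a connected open set. We can therefore smooth the finitely many jumps of the generator, including the one at $0\equiv\ell$. This can be done continuously in $(t_1,\dots,t_r)$ and with an arbitrarily small change in $L^1$.

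The resulting endpoint, with the factor $\mathsf t_{L\ell\tau}M(0)$ removed, is a continuous function of $(t_1,\dots,t_r)$. It is as close as we wish to $E_0^{-1}\Psi$, which is a local diffeomorphism taking $t^*$ to the identity. By Brouwer's theorem, some choice of times makes the endpoint exactly $\mathsf t_{L\ell\tau}M(0)$. Extending the generator periodically proves the claim. ∎

### C.3 Proofs of the corollaries

For Corollary 1, apply Theorem 1(ii) to $g$ and $g'$. Couple the sources so that $g(s)=g'(s')$. Then $|f(s)-f'(s')|\le2\varepsilon$.

For Corollary 2, let $g$ be any embedding, and take $f$ from Theorem 1(ii). The Kullback–Leibler divergence between the two laws of $n$ pairs $(s,x)$ is
$$\frac{n}{2\sigma^2}\,\mathbb E|f(s)-g(s)|^2\le\frac{n\varepsilon^2}{2\sigma^2}.$$
By Pinsker's inequality, $\mathbb E_f\Phi\to\mathbb E_g\Phi$ as $\varepsilon\to0$. This gives one inequality between the suprema. The other holds because one class contains the other. ∎
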